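# Entropy as a State Variable in Two-Time-Scale Zero-Sum Differential Games on the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum differential games in which each player steers a fast system on a torus, only the laws of the initial states are known, and the expected outputs of the two systems additively drive a slow state in $\mathbb R^n$. We determine the limit of the values as the time scales separate. We assume a controllability condition, and that each fast system either is independent of the slow state or can move in every direction. Both assumptions hold for generic control-affine systems with enough inputs and large control bounds. The limit is the unique Lipschitz state-constrained viscosity solution of a Hamilton–Jacobi–Isaacs equation in $n+2$ space variables. The two additional variables are rescaled entropies of the laws, which the players can accumulate and spend. The result covers absolutely continuous laws, Dirac masses, and a scale of laws between them. The usual averaging principle, which retains only the slow state, fails. For one player under the same controllability condition, the long-run average cost from an absolutely continuous law is given by the occupation-measure linear program with one extra constraint: the mean divergence is nonpositive.

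## 1 Introduction

This paper concerns two-player zero-sum differential games (ZSDGs) in which the players know the laws of the initial states but never observe the states. A control then acts on a whole ensemble of trajectories at once, and the value is a function of probability measures. We study games in which each player steers a fast ensemble, and the expected outputs of the two ensembles add up to drive a slow state. Our aim is to show that, for sufficiently controllable ensembles and widely separated time scales, the game becomes finite-dimensional. Each law is replaced by one number, its rescaled entropy.

The theory of nonanticipative strategies and Hamilton–Jacobi–Isaacs (HJI) equations goes back to [1, 2]. Games in which both players know only the initial law were studied in [3], and stochastic games of McKean–Vlasov type in [4]. Our starting point is the work of Moon and Başar [5], who let deterministic dynamics and costs depend on the law of the state and describe the values by HJI equations on the Wasserstein space. They contrast these values with those of classical games. They also single out the solution of the infinite-dimensional equation as the main obstacle to applications such as reachability. This leaves two questions: which features of the laws matter, and when can the value be computed in finite dimensions?

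For classical games, a standard way to lower the dimension is averaging. Controllable fast variables disappear, and one obtains an HJI equation in the slow state alone [6, 7]. The effective velocities are integrals against stationary occupation measures [8]. On the Wasserstein space, singular perturbations, homogenization and long-time behavior have been studied in [9], [10] and [11], respectively. In [11], which includes an application to ZSDGs, each particle has its own control, and the long-run value is the same for all initial laws.

A common control behaves differently. An overdamped pendulum with a known state can be held upright forever. If its initial law has a density, no open-loop torque can make its long-run mean height exceed that of the pivot, because time spent above the pivot spreads the ensemble. Time spent below the pivot contracts the ensemble, however, and this contraction can be used much later. The fast system therefore has a memory that survives on the slow time scale. This memory is carried by laws that are all exponentially close to Dirac masses, so a limit taken in the Wasserstein metric loses it.

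Our first result describes what a player can do with a fast ensemble (Lemmas 3.1–3.4). The available velocities are those of classical averaging, but each one changes the entropy at a rate given by the mean divergence of the vector field. The entropy cannot become negative. Under the controllability condition (H.2), this is the only restriction in the limit.

Our second and main result is the reduction of the game (Theorems 4.1 and 4.2). Besides (H.2) and Lipschitz regularity, it assumes that each fast system either is independent of the slow state or can move in every direction. The lower and upper values converge to the unique Lipschitz solution of an HJI equation in the slow state and two entropies, with one state constraint for each player. The theorem applies to absolutely continuous laws, to Dirac masses, and to laws concentrated at exponential scales in between. Its proof constructs nearly optimal strategies from the finite-dimensional solution.

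Our third result is a formula for the long-run average cost of controlling an ensemble that satisfies (H.2) (Corollary 4.2). We also solve two examples in closed form. One is a pursuit game in which the evader gains from the precision of its law. The other shows that the entropy variable is needed even for a fixed initial density.

To our knowledge, the reduction and the long-run formula are new. Several of the tools have known origins.

- Volume-growth bounds through the divergence are used for invariance entropy in [12].
- Rotations that equalize expansion rates appear in stabilization by noise [13] and in smooth dynamics [14].
- The maximal-atom argument of Lemma 3.4 follows an idea from the theory of proximal group actions; see [15].
- Generic controllability of pairs of points is due to [16].
- The boundary conditions are of the type introduced in [17]; see [18] for games.
- We use the penalization of [19] and the aiming method of [20, 21].

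Section 2 formulates the game. Section 3 treats the fast ensembles, and Section 4 states the limit theorems. Section 5 contains the examples, and Section 6 discusses what remains open. The proofs are in five appendices.

## 2 Problem Statement

### 2.1 Notation

Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, with normalized Lebesgue measure $\mathrm{vol}$ and open balls $B(p,\rho)$. For a compact metric space $S$, the set $\mathcal P(S)$ of probability measures is compact in the weak topology, which is also the Wasserstein topology. We write $\|\cdot\|$ for the operator norm and $r^\pm=\max\{\pm r,0\}$. If $\Phi_\sigma$ is the flow of a time-dependent vector field $h$, Liouville's formula reads

$$
\log\det D\Phi_\tau(p)=\int_0^\tau \operatorname{div}h(\sigma,\Phi_\sigma(p))\,d\sigma. \tag{2.1}
$$

### 2.2 Problem Formulation

Let $X$ and $Z$ be tori, and let $U$ and $V$ be compact subsets of Euclidean spaces. For $\varepsilon>0$, consider on $[t_0,T]\subset[0,T]$ the system

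$$
\begin{aligned}
\varepsilon\dot x&=f(x,y,u), & x(t_0)&\sim\nu_x\in\mathcal P(X),\\
\varepsilon\dot z&=g(z,y,v), & z(t_0)&\sim\nu_z\in\mathcal P(Z),\\
\dot y&=\mathbb E[a(x,y,u)]+\mathbb E[b(z,y,v)], & y(t_0)&=y_0\in\mathbb R^n.
\end{aligned} \tag{2.2}
$$

The controls are deterministic measurable functions with values in $U$ and $V$, so $y$ is deterministic. Player 1 chooses $u$ to minimize $J^\varepsilon(u,v)=m(y(T))$, and Player 2 chooses $v$ to maximize it. Running costs of the same additive form can be included as a component of $y$. Put

$$
\hat a=(a,-\operatorname{div}_xf),\qquad \hat b=(b,-\operatorname{div}_zg).
$$

**(H.1)** The functions $f,g,a,b,D_xf,D_zg$ are bounded and continuous, and are Lipschitz in the state variables uniformly in the controls. The function $m$ is Lipschitz.

Under (H.1), system (2.2) has a unique solution. We let $K$ be a common bound for $|f|,|g|,|\hat a|,|\hat b|$ and the Lipschitz constants of these four functions.

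**Definition 2.1.** A *nonanticipative strategy* for Player 1 is a map $\alpha:v\mapsto u$ such that controls which agree almost everywhere up to a time $t$ have images which agree almost everywhere up to $t$. Strategies $\beta$ for Player 2 are defined symmetrically. The lower and upper values are

$$
L^\varepsilon(t_0,y_0,\nu_x,\nu_z)=\inf_\alpha\sup_vJ^\varepsilon(\alpha(v),v),\qquad
M^\varepsilon(t_0,y_0,\nu_x,\nu_z)=\sup_\beta\inf_uJ^\varepsilon(u,\beta(u)).
$$

This is a game of the kind considered in [5], with state $(x,z,y)$. Its HJI equation is

$$
\partial_tL+\min_{u\in U}\int\Big(\tfrac1\varepsilon\,\partial_{\nu_x}L\cdot f+D_yL\cdot a\Big)d\nu_x
+\max_{v\in V}\int\Big(\tfrac1\varepsilon\,\partial_{\nu_z}L\cdot g+D_yL\cdot b\Big)d\nu_z=0.
$$

Our proofs work directly with the strategies and do not use this equation.

We state the remaining assumptions for Player 1, with $d=\dim X$. **They are imposed on Player 2 as well.** For fixed $y$, the *frozen system* is $x'=f(x,y,u)$. A *maneuver* is a control $u$ on a finite interval $[0,\tau]$. We write $\Phi_\sigma^{y,u}$ for its flow and $\Phi^{y,u}=\Phi_\tau^{y,u}$. A maneuver is a *loop at $p$* if $\Phi^{y,u}(p)=p$.

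**(H.2)** There is $\tau_*<\infty$ such that, for all $y\in\mathbb R^n$ and $p,q\in X$:

(i) for every $R\in SO(d)$, some maneuver of duration at most $\tau_*$ satisfies $\Phi^{y,u}(p)=q$ and $D\Phi^{y,u}(p)=R/2$;

(ii) the infimum over all maneuvers of $\operatorname{dist}(\Phi^{y,u}(p),\Phi^{y,u}(q))$ is zero.

**(H.3)** Either $f$ does not depend on $y$, or there is $\kappa>0$ such that the convex hull of $f(x,y,U)$ contains the closed ball of radius $\kappa$ about the origin for all $(x,y)$.

**Remark 2.1.** By (H.1), flows of duration at most $\tau_*$ have uniformly Lipschitz derivatives. Hence there is $\rho_0\in(0,1)$ such that the loop at $p$ with derivative $I/2$ maps $B(p,\rho)$ into $B(p,3\rho/4)$ for every $\rho\le\rho_0$. We call it the *contracting loop* at $p$.

Condition (H.2) involves only a point with a frame, or a pair of points. The next result, proved in Appendix A, shows that it is typical when the controls are strong.

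**Proposition 2.1.** *Let $k\ge2$. For a residual set of $k$-tuples $(f_1,\dots,f_k)$ of $C^\infty$ vector fields on $\mathbb T^d$, and every drift $f_0$ with the regularity in (H.1), the system*

$$
f(x,y,u)=f_0(x,y)+\sum_{i=1}^ku_if_i(x),\qquad U=[-\Gamma,\Gamma]^k,
$$

*satisfies (H.2) for all sufficiently large $\Gamma$. It also satisfies (H.3) for large $\Gamma$ if $f_0$ does not depend on $y$, or if $k\ge2d$.*

The initial laws may depend on $\varepsilon$. Informally, they have precision $r$ if they fit in a ball of volume about $e^{-r/\varepsilon}$ and in no much smaller set.

**Definition 2.2.** A family $(\nu^\varepsilon)\subset\mathcal P(\mathbb T^d)$ has *precision* $r\in[0,\infty]$ if, as $\varepsilon\to0$,

**(P1)** $\ \sup_p\nu^\varepsilon\big(B(p,e^{-r'/(d\varepsilon)})\big)\to1$ for every real $r'<r$;

**(P2)** $\ \sup\{\nu^\varepsilon(E):\mathrm{vol}(E)\le e^{-r'/\varepsilon}\}\to0$ for every real $r'>r$.

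**Example 2.1.** Every fixed absolutely continuous law has precision $0$. Dirac masses have precision $\infty$. If $\xi$ is a bounded random vector with a density and $0<r<\infty$, the law of $p+e^{-r/(d\varepsilon)}\xi$ has precision $r$.

**Example 2.2.** The overdamped pendulum is $f=\sin x+u$ with $|u|\le2$, where $x\in\mathbb T$ is the angle from the upright position. Its divergence is its height $\cos x$. For (H.2)(i), travel at unit speed from $p$ through $0$ and $\pi$ to $q$, and wait at $0$ or $\pi$ so that $\int\cos x\,d\sigma=-\log2$. For (H.2)(ii), move both points off $0$ and then set $u=0$. Both points converge to $\pi$.

## 3 Averaged Velocities and the Entropy Balance

Throughout this section we assume (H.1)–(H.3). The lemmas are stated for Player 1 and hold equally for Player 2. Their proofs are in Appendix B.

The *stationary occupation measures* of the frozen system form the set

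$$
\mathcal M(y)=\Big\{\gamma\in\mathcal P(X\times U):\int D\varphi(x)\cdot f(x,y,u)\,d\gamma=0\ \text{ for all }\varphi\in C^1(X)\Big\}.
$$

Define

$$
F(y)=\Big\{\int\hat a(x,y,u)\,d\gamma:\gamma\in\mathcal M(y)\Big\}\subset\mathbb R^n\times\mathbb R,
$$

and define $G(y)$ in the same way from $g$ and $\hat b$.

In a point $(e,c)\in F(y)$, the vector $e$ is a contribution to $\dot y$. To interpret $c$, let $\operatorname{Ent}(\mu)=\int\log(d\mu/d\mathrm{vol})\,d\mu\ge0$ be the relative entropy, which is large when $\mu$ is concentrated. If $\operatorname{Ent}(\nu_x)<\infty$, then (2.1) shows that the law $\mu_t$ of $x(t)$ satisfies

$$
\frac{d}{dt}\,\varepsilon\operatorname{Ent}(\mu_t)=-\mathbb E[\operatorname{div}_xf(x(t),y(t),u(t))].
$$

Thus $c$ is the rate of change of the rescaled entropy.

**Lemma 3.1.** *The sets $F(y)$ are compact, convex and bounded by $K$, and they depend on $y$ in a Lipschitz way for the Hausdorff distance. Each contains a point $(e,c)$ with $c\ge c_0:=(\log2)/\tau_*$.*

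For a maneuver of duration $\tau>0$, write

$$
A^{y,u}(p)=\frac1\tau\int_0^\tau\hat a(\Phi_\sigma^{y,u}(p),y,u(\sigma))\,d\sigma .
$$

The next lemma gives two restrictions that every control obeys.

**Lemma 3.2.** *Let $\eta>0$.*

*(i) For each compact $Y\subset\mathbb R^n$ there is $\tau_0$ such that $\operatorname{dist}(A^{y,u}(p),F(y))\le\eta$ for all $y\in Y$, all $p\in X$ and all maneuvers of duration at least $\tau_0$.*

*(ii) Let $0\le r<\infty$. Suppose that $(\nu_x^\varepsilon)$ satisfies (P2) with this $r$, or that $r\ge KT$. For all small $\varepsilon$, every solution of (2.2) with $x(t_0)\sim\nu_x^\varepsilon$ satisfies*

$$
r-\int_{t_0}^t\mathbb E[\operatorname{div}_xf]\,d\sigma\ge-\eta,\qquad t_0\le t\le T.
$$

In the opposite direction, a bound on the volume of an ensemble does not keep it near a trajectory, because it may stretch in one direction while shrinking in another. The following lemma removes this difficulty. It realizes every averaged velocity with the same expansion rate in all directions.

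**Lemma 3.3.** *Let $(e,c)\in F(y)$, $p\in X$ and $\eta,\tau_0>0$. There is a loop at $p$, of duration $\tau\ge\tau_0$, such that*

$$
|A^{y,u}(p)-(e,c)|<\eta,\qquad \|D\Phi^{y,u}(p)\|<e^{-\tau(c-\eta)/d}. \tag{3.1}
$$

The last lemma gathers an arbitrary law into a small ball, where Lemma 3.3 can take over.

**Lemma 3.4.** *For all $y\in\mathbb R^n$, $\nu\in\mathcal P(X)$ and $\rho,\eta>0$, there are a maneuver $u$ and a point $q$ such that $\nu\{x:\Phi^{y,u}(x)\in B(q,\rho)\}>1-\eta$.*

## 4 The Limit HJI Equation and Convergence of the Values

Let $Q=[0,T]\times\mathbb R^n\times[0,\infty)^2$, with points $\omega=(t,y,r,s)$. The limit equation is

$$
\partial_tW+H(y,D_yW,\partial_rW,\partial_sW)=0,\qquad W(T,y,r,s)=m(y), \tag{4.1}
$$

where

$$
H(y,P_y,P_r,P_s)=\min_{(e,c)\in F(y)}(P_y\cdot e+P_rc)+\max_{(\tilde e,\tilde c)\in G(y)}(P_y\cdot\tilde e+P_s\tilde c).
$$

This is the HJI equation of a game with dynamics $\dot y=e+\tilde e$, $\dot r=c$, $\dot s=\tilde c$. Player 1 must keep $r\ge0$, and Player 2 must keep $s\ge0$.

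**Definition 4.1.** Let $W:Q\to\mathbb R$ be Lipschitz with $W(T,y,r,s)=m(y)$. Test functions $\phi$ belong to $C^1(\mathbb R^{n+3})$, and local extrema are taken relative to $Q$.

(i) $W$ is a *supersolution* if $\partial_t\phi+H(y,D_y\phi,\partial_r\phi,\partial_s\phi)\le0$ at every local minimum of $W-\phi$ with $t<T$, $r\ge0$ and $s>0$.

(ii) $W$ is a *subsolution* if the reverse inequality holds at every local maximum of $W-\phi$ with $t<T$, $r>0$ and $s\ge0$.

(iii) $W$ is a *constrained viscosity solution* if it is both.

Existence is proved in Appendix C.

**Theorem 4.1.** *Under (H.1)–(H.3), equation (4.1) has a constrained viscosity solution.*

The main result is proved in Appendix D.

**Theorem 4.2.** *Assume (H.1)–(H.3), and let $W$ be a constrained viscosity solution of (4.1). Let $(\nu_x^\varepsilon)$ and $(\nu_z^\varepsilon)$ have precisions $r$ and $s$. Then*

$$
\lim_{\varepsilon\to0}L^\varepsilon(t,y,\nu_x^\varepsilon,\nu_z^\varepsilon)
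=\lim_{\varepsilon\to0}M^\varepsilon(t,y,\nu_x^\varepsilon,\nu_z^\varepsilon)
=W(t,y,r,s),
$$

*uniformly for $(t,y)$ in compact sets. On the right-hand side, an infinite precision is replaced by $KT$. In particular, the limit is $W(t,y,0,0)$ for every fixed pair of absolutely continuous laws.*

By Example 2.1, every pair $(r,s)$ occurs as a pair of precisions. The theorem therefore determines $W$ at every point of $Q$.

**Corollary 4.1.** *Under (H.1)–(H.3), the constrained viscosity solution of (4.1) is unique.*

With one player and no slow dependence, the limit can be computed. The proof is in Appendix E.

**Corollary 4.2.** *Let $\dot x=f(x,u)$ satisfy (H.1) and (H.2), and let $l(x,u)$ be continuous and Lipschitz in $x$ uniformly in $u$. Put $\lambda(\theta)=\min_{\gamma\in\mathcal M}\int(l+\theta\operatorname{div}_xf)\,d\gamma$. For every absolutely continuous initial law,*

$$
\lim_{\tau\to\infty}\ \inf_{u(\cdot)}\frac1\tau\,\mathbb E\int_0^\tau l(x,u)\,d\sigma
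=\min\Big\{\int l\,d\gamma:\gamma\in\mathcal M,\ \int\operatorname{div}_xf\,d\gamma\le0\Big\}
=\max_{\theta\ge0}\lambda(\theta). \tag{4.2}
$$

*For a Dirac initial law, the limit is $\lambda(0)$.*

**Remark 4.1.** Neither part of (H.2) can be omitted. In the following two systems, each control lies in $[-2,2]$.

- Two uncoupled pendulums on $\mathbb T^2$ satisfy (ii) but not (i), since their flows have diagonal derivatives. For $l=-\cos x_1$, the true limit is $0$, by (4.2) for one pendulum. The linear program on $\mathbb T^2$ gives $-1$, because the equilibrium $(0,\pi)$ has zero divergence.
- The system $f=\sin2x+u$ satisfies (i) but keeps antipodal points antipodal. For the uniform law and $l=\cos x$, the expected cost is always $0$. The linear program has a negative value, as the equilibrium $x=3\pi/4$, $u=1$ shows.

**Remark 4.2.** Explicit solutions can be checked as follows. Let $W$ be Lipschitz with the correct terminal value, and put $\omega_h=\omega+h(1,e+\tilde e,c,\tilde c)$. Suppose that whenever $t<T$ and $s>0$, each $(\tilde e,\tilde c)\in G(y)$ has a reply $(e,c)\in F(y)$ with $\omega_h\in Q$ and $W(\omega_h)\le W(\omega)$ for small $h>0$. Then $\phi(\omega_h)\le\phi(\omega)$ at a local minimum of $W-\phi$, so $W$ is a supersolution. The symmetric condition gives a subsolution.

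## 5 Explicit Examples

Both examples use the pendulum of Example 2.2.

The first is a pursuit game. Each player steers a pendulum, $\dot y=\mathbb E[\cos x]-\mathbb E[\cos z]$, and $m(y)=|y|$. Then $F=\{(\xi,-\xi):|\xi|\le1\}$ and $G=\{(-\zeta,-\zeta):|\zeta|\le1\}$. Equation (4.1) becomes

$$
\partial_tW-|\partial_yW-\partial_rW|+|\partial_yW+\partial_sW|=0.
$$

We verify in Appendix E that its constrained viscosity solution is

$$
W=\max\{0,\ y,\ s_t-r_t-y\},\qquad r_t=\min\{r,T-t\},\quad s_t=\min\{s,T-t\}. \tag{5.1}
$$

At $t=0$ and $y=0$, the evader gains its advantage in precision, with both precisions capped at $T$. The limit value is $0$ if both laws are Dirac masses, and also if both are fixed densities. It is $T$ if the evader's law is a Dirac mass and the pursuer's law is a fixed density, however close that density is to a Dirac mass.

The second example has one active player. Let $b=0$, $T=1$, $m(y)=y_2$ and

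$$
\dot y_1=1,\qquad \dot y_2=-\chi(y_1)\,\mathbb E[\cos x],\qquad \chi(y_1)=\min\{y_1^+,1\}.
$$

Height is thus rewarded at an increasing rate. Consider

$$
W(t,y,r)=y_2-\sup\Big\{\int_t^1\chi(y_1+\sigma-t)\,\xi(\sigma)\,d\sigma:\ |\xi|\le1,\ \int_t^\sigma\xi\le r\ \text{ for all }\sigma\in[t,1]\Big\}.
$$

This function is Lipschitz. For the dependence on $r$, note that deleting the first $\delta$ units of the integral of $\xi^+$ turns a control feasible for $r+\delta$ into one feasible for $r$. As the value of a state-constrained control problem, $W$ is a constrained viscosity solution by dynamic programming [17].

Take $t=0$, $y=0$ and $r=0$. Every feasible $\xi$ satisfies

$$
\int_0^1\sigma\xi\,d\sigma=\int_0^1(\sigma-\tfrac12)\xi\,d\sigma+\tfrac12\int_0^1\xi\,d\sigma\le\tfrac14 .
$$

Equality holds when $\xi=-1$ on the first half of the interval and $\xi=1$ on the second. The limit value is therefore $-1/4$ for every fixed initial density. For a Dirac mass it is $-1/2$.

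The usual averaging principle would freeze $y$ and insert the long-run value (4.2) of the ensemble, which gives $0$. The difference arises because the player stores entropy during the first half of the game and spends it during the second.

## 6 Concluding Remarks

Under (H.1)–(H.3), the game (2.2) on a product of Wasserstein spaces reduces, as $\varepsilon\to0$, to an HJI equation in $n+2$ space variables. The classical game and the game with fixed initial densities correspond to different starting points for this one equation.

Several cases remain open. We use the additive form of $\dot y$, and do not cover a joint term $\mathbb E[l(x,z)]$ or a single ensemble steered by both players. There a player may spread an ensemble deliberately and use it as a mixed strategy. The first system in Remark 4.1 suggests that, when the linearized flow preserves a splitting, a player needs several entropies. We also give no rate of convergence and do not treat noise in the fast dynamics.

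## Appendix A. Proof of Proposition 2.1

We first consider the driftless system generated by $f_1$ and $f_2$.

*Pairs of points.* We use the transversality argument of [16], in a form that includes $d=1$. Generically $f_1$ and $f_2$ have no common zero. For any $p\ne q$, one of the fields $h=f_1+jf_2$, $j\in\{0,1,2\}$, is then nonzero at both points.

Consider the $2d\times(4d+1)$ matrix with columns

$$
\big(\operatorname{ad}_h^if_2(p),\ \operatorname{ad}_h^if_2(q)\big),\qquad 0\le i\le4d.
$$

In coordinates that straighten $h$, we have $\operatorname{ad}_h^if_2=\partial_1^if_2$. Hence this matrix is a submersive function of the jets of $(h,f_2)$ at $p$ and $q$, wherever $h(p)$ and $h(q)$ are nonzero. The matrices of rank less than $2d$ form finitely many submanifolds of codimension at least $2d+2$. By multijet transversality [22, Theorem II.4.13], a generic pair avoids them.

The complement of the diagonal in $X^2$ is connected. By the Chow–Rashevskii theorem, the driftless system is controllable there, and hence also on $X$.

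*Frames.* Lift each field $h$ to $X\times GL^+(d)$ by $(x,B)\mapsto(h(x),Dh(x)B)$. The lift preserves brackets. Fix a point $p_0$. Generically $f_1(p_0)\ne0$, and we straighten $f_1$ there.

The 1-jets at $p_0$ of $\partial_1^{2i}f_2$, $0\le i<d+d^2$, involve disjoint sets of Taylor coefficients of $f_2$. Generically they are therefore linearly independent, and the lifted fields are bracket generating along the connected fiber over $p_0$. This fiber then lies in a single orbit. Every orbit meets it, by controllability on $X$. Thus the lifted system is controllable.

*Adding the drift.* Fix $(p,q,R)$. For each finite sequence of indices, let $E(t_1,\dots,t_N)$ be the point reached from $(p,I)$ by following the corresponding lifted fields for the signed times $t_1,\dots,t_N$. These countably many smooth maps cover $X\times GL^+(d)$, so one of them has a regular point by Sard's theorem. Appending further flows gives a map $E$ with a regular point whose image is $(q,R/2)$. Restrict $E$ to a small closed ball of dimension $d+d^2$, centered at that point, on which it is a diffeomorphism onto its image.

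Using the single control $u_i=\Gamma\operatorname{sign}t_j$ for time $|t_j|/\Gamma$ produces the flow of $(\operatorname{sign}t_j)f_i+f_0/\Gamma$ for time $|t_j|$. The resulting endpoint map from $(p',I)$ is continuous. It converges to $E$ as $\Gamma\to\infty$ and $p'\to p$, uniformly on the ball and in $y$. By Brouwer's theorem, its image then contains a fixed neighborhood of $(q,R/2)$. Compactness of $X^2\times SO(d)$ gives (H.2)(i) for all large $\Gamma$.

After the rescaling of time, the fields and durations of these maneuvers are bounded independently of $\Gamma$. So $\rho_0$ in Remark 2.1 can be chosen independently of $\Gamma$. By compactness, finitely many driftless maneuvers suffice to bring any pair at distance at least $\rho_0$ to distance less than $\rho_0/2$. For large $\Gamma$, their versions with drift achieve distance less than $\rho_0$. Iterating the contracting loop at one of the two points gives (H.2)(ii).

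Finally, the $d\times k$ matrices of rank less than $d$ have codimension $k-d+1$. If $k\ge2d$, generic fields therefore span $\mathbb R^d$ at every point, which gives (H.3) for large $\Gamma$. ∎

## Appendix B. Proof of Lemmas 3.1–3.4

The *occupation measure* of a frozen trajectory of duration $\tau$ is the time average of $\delta_{(x(\sigma),u(\sigma))}$. It integrates $D\varphi\cdot f$ to $(\varphi(x(\tau))-\varphi(x(0)))/\tau$. Consequently:

$(*)$ *If the durations tend to infinity and the frozen parameters tend to $y$, every limit of occupation measures belongs to $\mathcal M(y)$.*

**Proof of Lemma 3.1.** The set $\mathcal M(y)$ is compact and convex, and hence so is $F(y)$. The bound by $K$ is immediate. By (2.1), the mean of $-\operatorname{div}_xf$ along a contracting loop is at least $d\log2/\tau_*$. Repeating the loop and using $(*)$ gives a point with $c\ge c_0$.

If $f$ does not depend on $y$, neither does $\mathcal M(y)$, and the Lipschitz property follows from (H.1). Otherwise let $\gamma\in\mathcal M(y)$, $y'\ne y$ and $\delta=K|y-y'|/\kappa$. By (H.3) and measurable selection, there is a probability kernel $\pi_{x,u}$ on $U$ with

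$$
f(x,y,u)-f(x,y',u)=\delta\int f(x,y',u')\,\pi_{x,u}(du').
$$

Let $\tilde\gamma$ be the law of $(x,u')$ under $\gamma(dx,du)\,\pi_{x,u}(du')$. Then $(\gamma+\delta\tilde\gamma)/(1+\delta)$ belongs to $\mathcal M(y')$. Its integral of $\hat a(\cdot,y',\cdot)$ differs from $\int\hat a(\cdot,y,\cdot)\,d\gamma$ by at most $K|y-y'|+2K\delta$. ∎

**Proof of Lemma 3.2.** If (i) failed along a sequence of durations tending to infinity, compactness, $(*)$ and the continuity of $F$ would give a contradiction.

Part (ii) is trivial if $r\ge KT$. Otherwise fix the controls. Since $y(\cdot)$ is deterministic, $x(t)=\Phi(x(t_0))$ for a diffeomorphism $\Phi$ of $X$. By (2.1),

$$
\int_{t_0}^t\operatorname{div}_xf\,d\sigma=\varepsilon\log\det D\Phi(x(t_0)).
$$

Since $\int\det D\Phi\,d\mathrm{vol}=1$, the set where $\varepsilon\log\det D\Phi>r+\eta/2$ has volume at most $e^{-(r+\eta/2)/\varepsilon}$. By (P2), its $\nu_x^\varepsilon$-measure tends to zero, uniformly over all such $\Phi$. The expectation of the integral is therefore at most $r+\eta/2+KT\cdot o(1)$. ∎

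**Proof of Lemma 3.3.** We fix $y$ and omit it from the notation.

*Step 1: every point of $F$ is approximated by long loops.* This is a form of a known fact [8], and we include a proof. Let $F'$ be the compact set of limits of $A^{u_k}(p_k)$ along sequences whose durations tend to infinity. By (H.2)(i), any trajectory can be completed to a loop at $p$ in additional time at most $2\tau_*$. Thus every point of $F'$ is a limit along loops at $p$. Concatenating many copies of two loops shows that $F'$ is convex.

Fix $\pi\in\mathbb R^{n+1}$ and $\delta>0$, and put

$$
\psi(x,u)=\pi\cdot\hat a(x,u)-\min_{\xi\in F'}\pi\cdot\xi+\delta .
$$

By the definition of $F'$, there is $\tau_1$ such that $\psi$ has a nonnegative integral along every trajectory of duration at least $\tau_1$. Hence the infimum

$$
w(x)=\inf_{\tau\ge0,\ u}\int_0^\tau\psi(\Phi_\sigma^u(x),u(\sigma))\,d\sigma
$$

may be restricted to $\tau\le\tau_1$, so $w$ is finite and Lipschitz.

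For each constant control, $w(x)\le\int_0^h\psi\,d\sigma+w(\Phi_h^u(x))$. At every point of differentiability of $w$, it follows that $\psi+Dw\cdot f\ge0$ for all $u\in U$. A sufficiently fine mollification $\tilde w$ then satisfies $\psi+D\tilde w\cdot f\ge-\delta$ everywhere. Integration against $\gamma\in\mathcal M$ gives

$$
\pi\cdot\int\hat a\,d\gamma\ge\min_{\xi\in F'}\pi\cdot\xi-2\delta .
$$

Since $\pi$ and $\delta$ are arbitrary, $F\subset F'$.

*Step 2: equalizing the expansion rates.* Take a long loop at $p$ whose average is within $\eta/2$ of $(e,c)$. Its derivative at $p$ has positive determinant, so it equals $R_1\Sigma R_2$ with $R_1,R_2\in SO(d)$ and $\Sigma$ positive and diagonal. Let $S\in SO(d)$ permute the coordinate vectors cyclically, up to signs.

Follow the long loop by the loop from (H.2)(i) with derivative $\frac12R_2^{-1}SR_1^{-1}$. If the first loop is long enough, the combined loop has duration at least $\tau_0$ and an average $(e',c')$ with $|(e',c')-(e,c)|<\eta$. Its derivative is

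$$
B=\tfrac12R_2^{-1}(S\Sigma)R_2 .
$$

Under $d$ applications of $S\Sigma$, each coordinate vector visits every axis once and is multiplied by $\pm\det\Sigma$. Therefore $B^d$ is a scalar multiple of an orthogonal matrix.

Repeat the combined loop $d$ times, and let $\tau$ be the total duration. The average is still $(e',c')$, and (2.1) gives

$$
\|B^d\|=(\det B^d)^{1/d}=e^{-\tau c'/d}<e^{-\tau(c-\eta)/d}. \qquad ∎
$$

**Proof of Lemma 3.4.** Let $\mathcal K$ be the closure of the set of images of $\nu$ under all maneuvers. It is compact and is mapped into itself by every maneuver. The function $(\mu,p)\mapsto\mu(\{p\})$ is upper semicontinuous on $\mathcal K\times X$, so it attains its maximum $\theta$ at some $(\mu,p)$.

Suppose $\theta<1$, and choose $q$ in the support of $\mu-\theta\delta_p$. By (H.2)(ii), some maneuver has a flow $\Phi$ with $\Phi(q)\in B(\Phi(p),\rho_0)$. By continuity, the image of $\mu$ gives this ball mass greater than $\theta$. Iterate the contracting loop at $\Phi(p)$. Any limit of the resulting laws lies in $\mathcal K$ and has an atom of mass greater than $\theta$, a contradiction.

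Thus $\mathcal K$ contains a Dirac mass, which implies the lemma. ∎

## Appendix C. Proof of Theorem 4.1

*Step 1: a penalized game.* We use the Lipschitz parametrization theorem [23, Sections 9.6–9.7]. It states that a bounded Lipschitz map $F$ with nonempty compact convex values in $\mathbb R^{n+1}$ can be written as $F(y)=\{\mathsf F(y,\xi):|\xi|\le1\}$, with $\xi\in\mathbb R^{n+1}$ and $\mathsf F$ Lipschitz. By Lemma 3.1, it applies to $F$ and $G$. Let $C_0>0$ be a common Lipschitz constant for $\mathsf F$, $\mathsf G$ and $m$. Set

$$
\Lambda=2K/c_0,\qquad \Theta(t)=\Lambda C_0\,e^{2C_0(1+\Lambda)(T-t)} .
$$

For $k\ge1$, consider the classical game in which the minimizer chooses $\xi$, the maximizer chooses $\zeta$, and

$$
\dot y=e+\tilde e,\quad \dot r=c+kr^-,\quad \dot s=\tilde c+ks^-,\qquad
(e,c)=\mathsf F(y,\xi),\quad(\tilde e,\tilde c)=\mathsf G(y,\zeta).
$$

The payoff is $m(y(T))+\int_t^Tk\,\Theta\,(r^--s^-)\,d\sigma$. The region $Q_k=[0,T]\times\mathbb R^n\times[-K/k,\infty)^2$ is invariant, and $0\le kr^-,ks^-\le K$ on it.

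Let $W_k$ be the lower value. By dynamic programming [2], it is a viscosity solution of

$$
\partial_tW_k+H(y,D_yW_k,\partial_rW_k,\partial_sW_k)+kr^-(\partial_rW_k+\Theta)+ks^-(\partial_sW_k-\Theta)=0. \tag{C.1}
$$

The viscosity inequalities hold at all local extrema relative to $Q_k$ with $t<T$. Boundary points are included because the usual proof evaluates test functions only along trajectories, and these remain in $Q_k$.

*Step 2: uniform Lipschitz bounds.* Consider two trajectories with the same controls, and let $\Delta$ denote differences between them. Since $r\mapsto r^-$ is nonincreasing,

$$
\frac d{dt}|\Delta y|\le2C_0|\Delta y|,\qquad
\frac d{dt}|\Delta r|\le C_0|\Delta y|-k|\Delta(r^-)|
$$

almost everywhere, and likewise for $s$. The quantity $N=\Theta\,(|\Delta y|/\Lambda+|\Delta r|+|\Delta s|)$ therefore satisfies

$$
\dot N\le-k\Theta\big(|\Delta(r^-)|+|\Delta(s^-)|\big),\qquad N(T)\ge C_0|\Delta y(T)|.
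$$

The two payoffs thus differ by at most the initial value of $N$. Hence

$$
|W_k(t,y,r,s)-W_k(t,y',r',s')|\le\Theta(t)\Big(\frac{|y-y'|}{\Lambda}+|r-r'|+|s-s'|\Big). \tag{C.2}
$$

On $Q_k$ the velocities and the running payoff are bounded independently of $k$. Dynamic programming then gives a uniform Lipschitz bound in $t$ as well. A subsequence of $W_k$ converges locally uniformly on $Q$ to a Lipschitz function $W$, which satisfies (C.2) and the terminal condition.

*Step 3: the constraints.* Let $W-\phi$ have a local minimum at $\bar\omega=(\bar t,\bar y,\bar r,\bar s)$, with $\bar t<T$ and $\bar s>0$. Subtracting $|\omega-\bar\omega|^2$ from $\phi$, we may assume that the minimum is strict. Then $W_k-\phi$ has local minima $\omega_k\to\bar\omega$ relative to $Q_k$. For large $k$, (C.1) gives

$$
\partial_t\phi+H(y_k,D_y\phi,\partial_r\phi,\partial_s\phi)+kr_k^-(\partial_r\phi+\Theta)\le0\quad\text{at }\omega_k .
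$$

Suppose that $\bar r>0$ or $\partial_r\phi(\bar\omega)\ge-\Theta(\bar t)$. Since $0\le kr_k^-\le K$, the last term has a nonnegative lower limit, and the supersolution inequality follows.

It remains to treat $\bar r=0$ with $\partial_r\phi(\bar\omega)<-\Theta(\bar t)$. Put $\tilde\phi(t,y,r,s)=\phi(t,y,0,s)-\Theta(t)r$. By (C.2), $W-\tilde\phi$ also has a local minimum at $\bar\omega$. The previous case gives the required inequality with $\partial_r\phi$ replaced by $-\Theta(\bar t)$.

Let $P_y=D_y\phi(\bar\omega)$, so that $|P_y|\le\Theta(\bar t)/\Lambda$ by (C.2). Let $(e,c)$ minimize $P_y\cdot e-\Theta(\bar t)c$ over $F(\bar y)$. Comparison with the point supplied by Lemma 3.1 yields

$$
\Theta(\bar t)\,c\ge\Theta(\bar t)\,c_0-2K|P_y|\ge0 .
$$

Since $c\ge0$, lowering the coefficient of $c$ from $-\Theta(\bar t)$ to $\partial_r\phi(\bar\omega)$ cannot increase the minimum. So $W$ is a supersolution. The subsolution property follows by exchanging the players and reversing signs. ∎

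## Appendix D. Proof of Theorem 4.2

Call a strategy *stagewise* if it proceeds in a bounded number of stages and, at the start of each stage, fixes the length of the stage and its own control from the past play.

**Proposition D.1.** *Assume (H.1)–(H.3). Let $W$ be a supersolution and $r,s\in[0,\infty)$. Suppose that $(\nu_x^\varepsilon)$ satisfies (P1) with $r$. Suppose also that $(\nu_z^\varepsilon)$ satisfies (P2) with $s$, or that $s\ge KT$. There is a constant $C$ with the following property. For every compact $Y_0\subset\mathbb R^n$, every small $\delta>0$, all sufficiently small $\varepsilon$ and all $(t_0,y_0)\in[0,T]\times Y_0$, Player 1 has a stagewise strategy $\alpha$ such that*

$$
\sup_vJ^\varepsilon(\alpha(v),v)\le W(t_0,y_0,r,s)+C\sqrt\delta .
$$

**Proof.** Let $C_W$ be a Lipschitz constant for $W$, and put $\omega_0=(t_0,y_0,r,s)$. Constants denoted by $C$ are independent of $\delta$, $\varepsilon$, $t_0$ and $y_0$. We fix $\delta$ first and then take $\varepsilon$ small. All slow trajectories remain in the closed $2KT$-neighborhood $Y$ of $Y_0$.

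*Step 1: blocks.* Take $\tau_0\ge1$ from Lemma 3.2(i) for Player 2, with $\eta=\delta$. The set

$$
\{(y,p,e,c):y\in Y,\ p\in X,\ (e,c)\in F(y)\}
$$

is compact. At each of its points, Lemma 3.3 with $\eta=\delta$ gives a maneuver. The strict inequalities (3.1) persist when $(p,e,c)$ is slightly perturbed and $y$ is replaced by a path uniformly close to it. Passing to a finite subcover, we obtain finitely many maneuvers, with durations in some interval $[\tau_0,\bar\tau]$, and a radius $\rho\in(0,1)$.

In (2.2), a maneuver of duration $\tau$ takes time $h=\varepsilon\tau$, during which $y$ moves by at most $2K\varepsilon\bar\tau$. For small $\varepsilon$, the following therefore holds. At any time $t$, given $p\in X$ and $(e,c)\in F(y(t))$, Player 1 can select one of these maneuvers, called a *block*, such that for every control of Player 2:

(a) every fast trajectory with $x(t)\in B(p,\rho)$ satisfies $\big|\frac1h\int_t^{t+h}a\,d\sigma-e\big|\le\delta$;

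(b) the fast flow from $t$ to $t+h$ has derivative of norm at most $e^{-h(c-\delta)/(d\varepsilon)}$ on $B(p,\rho)$;

(c) the vector $\frac1h\int_t^{t+h}\mathbb E[\hat b]\,d\sigma$ lies within $2\delta$ of $G(y(t))$.

For (c), Gronwall's lemma shows that the trajectories of $z$ are uniformly close to frozen ones during the block. We then apply Lemma 3.2(i) to each trajectory and use the convexity of $G(y(t))$.

Say that Player 1 has *level* $\ell$ at time $t$ if some ball $B(p,\rho e^{-\ell/(d\varepsilon)})$ contains $x(t)$ with probability at least $1-\delta$. The law of $x(t)$ is determined by the past play, so Player 1 can find such a center $p$. If $\ell\ge0$, properties (a) and (b) show that the block for $(p,e,c)$ gives

$$
\Big|\frac1h\int_t^{t+h}\mathbb E[a]\,d\sigma-e\Big|\le C\delta,
\qquad\text{and level }\ \ell+h(c-\delta)\ \text{ at time }t+h. \tag{D.1}
$$

*Step 2: the aiming function.* For $\omega\in\mathbb R^{n+3}$, define

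$$
\Psi(\omega)=\min_{\omega'\in Q}\Big\{W(\omega')+\frac{|\omega-\omega'|^2}{2\delta}\Big\}.
$$

Choose a minimizer $\omega'$ and put $P=(\omega-\omega')/\delta$. Then

$$
\Psi(\omega+\xi)\le\Psi(\omega)+P\cdot\xi+\frac{|\xi|^2}{2\delta}\qquad\text{for all }\xi\in\mathbb R^{n+3}. \tag{D.2}
$$

Suppose that

$$
|\omega-\omega_0|\le D:=1+T+4KT,\qquad \Psi(\omega)\le W(\omega_0)+1. \tag{D.3}
$$

The Lipschitz property of $W$ gives $|\omega-\omega'|^2/(2\delta)\le1+C_W(D+|\omega-\omega'|)$. For $\delta\le1$, it follows that

$$
|\omega-\omega'|\le C_1\sqrt\delta,\qquad |P|\le C_1/\sqrt\delta, \tag{D.4}
$$

where $C_1$ depends only on $C_W$ and $D$. In particular, the $r$-coordinate of $\omega$ is at least $-C_1\sqrt\delta$.

Suppose in addition that the time coordinate of $\omega$ lies in $[0,T-\sqrt\delta]$ and that its $s$-coordinate is at least $\sqrt\delta/2$. Compare $\omega'$ with the point of $Q$ that has the $r$-coordinate of $\omega'$ and the other coordinates of $\omega$. This shows that the $(t,y,s)$-coordinates of $\omega$ and $\omega'$ differ by at most $2C_W\delta$. For small $\delta$, the point $\omega'$ therefore has $t'<T$ and $s'>0$.

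The supersolution inequality applies at $\omega'$ with the test function $-|\omega-\cdot|^2/(2\delta)$. It gives $P_t+H(y',P_y,P_r,P_s)\le0$. By Lemma 3.1, replacing $y'$ by the $y$-coordinate of $\omega$ changes $H$ by at most $C\delta|P|$. Thus

$$
P_t+H(y,P_y,P_r,P_s)\le C\sqrt\delta . \tag{D.5}
$$

*Step 3: preparation.* If $r>\delta$, then (P1) gives level $r-\delta$ at time $t_0$ for small $\varepsilon$.

If $r\le\delta$, we use Lemma 3.4. For each $(y,\nu)\in Y\times\mathcal P(X)$, it gives a maneuver and an open set of $\nu$-measure greater than $1-\delta$ that is mapped into a ball of radius $\rho/2$. The open set still has measure greater than $1-\delta$ for nearby laws. It is mapped into the concentric ball of radius $\rho$ for nearby slow paths. By compactness, finitely many maneuvers suffice, so Player 1 reaches level $0$ in a time that tends to zero with $\varepsilon$.

In either case Player 1 now has level $(r-\delta)^+$. Player 1 next uses blocks with $c\ge c_0$ until the level is at least $r+C_1\sqrt\delta+\delta T$. For $\delta\le c_0/2$ and small $\varepsilon$, (D.1) shows that this happens at a time $t_1\le t_0+C\sqrt\delta$.

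If the game ends before the preparation does, then $T-t_0\le C\sqrt\delta$, and the proposition follows from the Lipschitz continuity of $W$ and $m$. We may therefore assume $t_1\le T$.

*Step 4: the main phase.* At the successive decision times $t_1<t_2<\cdots$, Player 1 forms the point $\omega_j=(t_j,y(t_j),r_j,s_j)$. Here $r_1=r$ and

$$
s_j=s+\sqrt\delta-\int_{t_0}^{t_j}\mathbb E[\operatorname{div}_zg]\,d\sigma .
$$

The number $s_j$ is determined by the past play. Lemma 3.2(ii) gives $s_j\ge\sqrt\delta/2$ for small $\varepsilon$.

As long as $t_j\le T-\sqrt\delta$, Player 1 computes $P$ at $\omega_j$ and selects $(e_j,c_j)\in F(y(t_j))$ minimizing $P_y\cdot e+P_rc$. Player 1 plays the corresponding block, of length $h_j$, and sets $r_{j+1}=r_j+h_jc_j$. We take $\varepsilon$ so small that $h_j\le\delta^{3/2}$. All the points $\omega_j$ satisfy $|\omega_j-\omega_0|\le D$.

We prove by induction that, for a constant $C_2$,

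$$
\Psi(\omega_j)\le W(\omega_0)+C_2\sqrt\delta\,(1+t_j-t_1), \tag{D.6}
$$

and that the level at time $t_j$ is at least

$$
r_j+C_1\sqrt\delta+\delta\,(T-t_j+t_1). \tag{D.7}
$$

For $j=1$, (D.7) holds by Step 3. Moreover, $\omega_1\in Q$ and $|\omega_1-\omega_0|\le C\sqrt\delta$. Hence $\Psi(\omega_1)\le W(\omega_1)\le W(\omega_0)+C\sqrt\delta$, which is (D.6).

Assume both statements for $j$, with $t_j\le T-\sqrt\delta$. If $\delta$ is so small that $C_2\sqrt\delta(1+T)\le1$, then (D.3) holds at $\omega_j$. By (D.4), $r_j\ge-C_1\sqrt\delta$, so the level is nonnegative and (D.1) applies. This proves (D.7) for $j+1$.

By (D.1) and (c), there is $(\tilde e_j,\tilde c_j)\in G(y(t_j))$ such that

$$
\big|\omega_{j+1}-\omega_j-h_j(1,\ e_j+\tilde e_j,\ c_j,\ \tilde c_j)\big|\le C\delta h_j .
$$

The choice of $(e_j,c_j)$, together with (D.2), (D.4) and (D.5), now gives

$$
\Psi(\omega_{j+1})-\Psi(\omega_j)
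\le h_j\Big(P_t+H(y(t_j),P_y,P_r,P_s)+C\delta|P|+\frac{Ch_j}{\delta}\Big)
\le C\sqrt\delta\,h_j .
$$

The last constant does not depend on $C_2$. Choosing $C_2$ large enough proves (D.6) for $j+1$.

*Step 5: the payoff.* Let $t_N$ be the first decision time greater than $T-\sqrt\delta$. After $t_N$, Player 1 uses a constant control. By (D.4), the minimizer $\omega_N'$ has $(t,y)$-coordinates within $C\sqrt\delta$ of $(T,y(T))$. Therefore

$$
m(y(T))\le W(\omega_N')+C\sqrt\delta\le\Psi(\omega_N)+C\sqrt\delta\le W(\omega_0)+C\sqrt\delta. \qquad ∎
$$

**Proof of Theorem 4.2.** Replace an infinite precision by $KT$. This preserves (P1), and (P2) is not needed at that value. Proposition D.1 therefore applies and gives $L^\varepsilon\le W+C\sqrt\delta$.

Now let $\beta$ be any nonanticipative strategy of Player 2. Since $\alpha$ is stagewise, we can construct a control $u$ with $u=\alpha(\beta(u))$, one stage at a time. Indeed, $u$ on the completed stages determines $\beta(u)$ there, and this determines the next stage of $u$. Hence $M^\varepsilon\le W+C\sqrt\delta$ as well.

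Since $W$ is a subsolution, $-W$ is a supersolution for the game with the players exchanged and terminal payoff $-m$. The same argument gives $L^\varepsilon,M^\varepsilon\ge W-C\sqrt\delta$. All bounds are uniform on $[0,T]\times Y_0$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

## Appendix E. Proof of Corollary 4.2 and Formula (5.1)

**Proof of Corollary 4.2.** Take $n=1$, $a=l$, $m(y)=y$, $T=1$ and $\varepsilon=1/\tau$. Give Player 2 a copy of the same fast system, with $b=0$. The value at $t_0=0$, $y_0=0$ is then the infimum in (4.2).

Note that $\lambda(\theta)=\min_{(e,c)\in F}(e-\theta c)$. By the minimax theorem,

$$
\begin{aligned}
W(t,y,r)&:=y+\min\{(1-t)e:(e,c)\in F,\ r+(1-t)c\ge0\}\\
&\phantom{:}=y+\sup_{\theta\ge0}\{(1-t)\lambda(\theta)-\theta r\}.
\end{aligned}
$$

Since $\lambda(\theta)\le K-\theta c_0$ and $\lambda(0)\ge-K$, the supremum is attained in $[0,2K/c_0]$. Hence $W$ is Lipschitz.

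We apply Remark 4.2. If Player 1 uses a minimizing pair $(e,c)$, then $r$ stays nonnegative and $W$ does not exceed its starting value. So $W$ is a supersolution. If $\theta$ is a maximizer, the affine minorant $y+(1-t)\lambda(\theta)-\theta r$ changes at the rate $e-\theta c-\lambda(\theta)\ge0$ for every $(e,c)\in F$. Player 2 can keep $s\ge0$ by Lemma 3.1. So $W$ is a subsolution.

By Theorem 4.2, the limit for an absolutely continuous law is $W(0,0,0)$, which is (4.2). For a Dirac mass it is $W(0,0,K)=\lambda(0)$. ∎

**Proof of (5.1).** The function in (5.1) is Lipschitz and equals $|y|$ at time $T$. We apply Remark 4.2 to the velocities $\dot y=\xi-\zeta$, $\dot r=-\xi$, $\dot s=-\zeta$. Put $w=s_t-r_t-y$.

Over a short time $h$, the quantity $r_t$ changes by at most $-\xi h$. Equality holds for the largest feasible control $\xi^*$, which is $1$ if $r>0$ and $0$ if $r=0$. The same statements hold for $s_t$ and the analogous control $\zeta^*$. Thus $\xi^*$ keeps $w$ from increasing, and $\zeta^*$ keeps it from decreasing.

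If the maximum in (5.1) is attained by $w$, Player 2 uses $\zeta^*$. Otherwise Player 2 uses $\zeta=-1$, which keeps $y$ from decreasing. This proves the subsolution property.

For the supersolution property, suppose first that $y\ge0$ and that $\xi=\zeta$ is feasible. This reply keeps $y$ and $s-r$ constant and does not increase $(s_t-r_t)^+$. Hence $W$ does not increase. In the remaining cases Player 1 uses $\xi^*$, so $w$ does not increase. Either $y<0$ and stays negative for a short time, or $r=0$ and $\zeta>0$, in which case $y$ decreases. Again $W$ does not increase. ∎

## References

[1] R. J. Elliott and N. J. Kalton, *The Existence of Value in Differential Games*. Memoirs of the American Mathematical Society, no. 126, 1972.

[2] L. C. Evans and P. E. Souganidis, "Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations," *Indiana University Mathematics Journal*, vol. 33, 1984.

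[3] P. Cardaliaguet and M. Quincampoix, "Deterministic differential games under probability knowledge of initial condition," *International Game Theory Review*, vol. 10, 2008.

[4] A. Cosso and H. Pham, "Zero-sum stochastic differential games of generalized McKean–Vlasov type," *Journal de Mathématiques Pures et Appliquées*, vol. 129, 2019.

[5] J. Moon and T. Başar, "Zero-sum differential games on the Wasserstein space," arXiv:1912.06084, 2019.

[6] V. Gaitsgory, "Limit Hamilton–Jacobi–Isaacs equations for singularly perturbed zero-sum differential games," *Journal of Mathematical Analysis and Applications*, vol. 202, 1996.

[7] O. Alvarez and M. Bardi, *Ergodicity, Stabilization, and Singular Perturbations for Bellman–Isaacs Equations*. Memoirs of the American Mathematical Society, vol. 204, 2010.

[8] V. Gaitsgory, "On a representation of the limit occupational measures set of a control system with applications to singularly perturbed control systems," *SIAM Journal on Control and Optimization*, vol. 43, 2004.

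[9] A. Zitridis, "Singular perturbations of Hamilton–Jacobi equations in the Wasserstein space," arXiv:2508.14333, 2025.

[10] Z. Ding, I. Ekren, Y. Han, and A. Zitridis, "Quantitative homogenization of convex Hamilton–Jacobi equations in the Wasserstein space," arXiv:2606.22103, 2026.

[11] E. Bayraktar and A. Zitridis, "Long-time behavior of first-order Hamilton–Jacobi equations in the Wasserstein space," arXiv:2611.01479, 2026.

[12] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM Journal on Control and Optimization*, vol. 48, 2009.

[13] L. Arnold, H. Crauel, and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM Journal on Control and Optimization*, vol. 21, 1983.

[14] C. Bonatti, L. J. Díaz, and E. R. Pujals, "A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources," *Annals of Mathematics*, vol. 158, 2003.

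[15] G. Margulis, "Free subgroups of the homeomorphism group of the circle," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 331, 2000.

[16] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," *SIAM Journal on Control and Optimization*, vol. 58, 2020; arXiv:1907.00905.

[17] H. M. Soner, "Optimal control with state-space constraint I," *SIAM Journal on Control and Optimization*, vol. 24, 1986.

[18] P. Bettiol, P. Cardaliaguet, and M. Quincampoix, "Zero-sum state constrained differential games: existence of value for Bolza problem," *International Journal of Game Theory*, vol. 34, 2006.

[19] P.-L. Lions, "Neumann type boundary conditions for Hamilton–Jacobi equations," *Duke Mathematical Journal*, vol. 52, 1985.

[20] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[21] F. H. Clarke, Yu. S. Ledyaev, and A. I. Subbotin, "The synthesis of universal feedback pursuit strategies in differential games," *SIAM Journal on Control and Optimization*, vol. 35, 1997.

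[22] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*. Springer, 1973.

[23] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*. Birkhäuser, 1990.
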